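# Which density ratio estimates can be multiplied?

Claude

*Autonomous unpublished manuscript*

## Abstract

The density ratio of independent observations is the product of their individual ratios, and learned ratios are routinely multiplied in the same way. Every proper loss certifies a single estimate through a Bregman divergence. In this paper, we ask which of these certificates survive multiplication. For the logistic loss, the square root of the regret obeys a sharp triangle inequality under products, and the regret itself is subadditive once intercepts are fitted. For general losses, we give a necessary and sufficient condition on the weight function for small regrets to combine linearly. Square loss and least squares importance fitting violate it, whichever loss is used to judge the product. We then show that the logistic loss is, up to constant factors, the only symmetric loss whose regrets add. Finally, we identify the losses whose guarantee holds for all sample sizes at once. These include the exponential loss, but not the logistic.

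## 1. Products of density ratios

Let $\hat r$ be an estimate of the ratio $r=p/q$ of two densities. To decide whether $x_1,\dots,x_n$ came from $p$ or from $q$, one forms $\hat r(x_1)\cdots\hat r(x_n)$. This is how classifiers are turned into likelihoods in simulation-based inference (Cranmer et al., 2015; Hermans et al., 2020). The same operation, with a different ratio in each factor, fuses classifiers trained on conditionally independent views.

Menon & Ong (2016) showed that essentially any loss for class-probability estimation (CPE) is also a loss for density ratio estimation (DRE). Its regret is a Bregman divergence between $r$ and $\hat r$, and a weight function determines which ratios it emphasises. This covers logistic regression, KLIEP (Sugiyama et al., 2008) and least squares importance fitting (LSIF) (Kanamori et al., 2009). The guarantee concerns one observation, however. Multiplication can carry an error from a range that the weight ignores into a range that matters. For which weights does low regret of the factors imply low regret of the product?

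We answer this question at three levels of strength. We first prove sharp inequalities for the logistic loss (Proposition 2), and show that any loss offering a linear guarantee must dominate its weight (Corollary 5). We characterise the losses for which two small regrets combine linearly, and show that they then handle any number of factors (Proposition 6). We next ask when regrets of any size add (Proposition 7), and when regret does not grow with $n$ at all (Proposition 9). No loss has both of the last two properties. Table 1 summarises the results.

| Loss | $w_{\rm DR}(\rho)$ | $H(t)$ | Stable (§4) | Subadditive (§5) | Horizon-free (§6) |
|---|---|---|---|---|---|
| LSIF | $1$ | $e^{2t}$ | no | no | – |
| Power, $\alpha>0$ | $\rho^{\alpha-1}$ | $e^{(1+\alpha)t}$ | no | no | – |
| Square | $(1+\rho)^{-3}$ | $e^{2t}/(1+e^t)^3$ | no | no | – |
| KLIEP | $1/\rho$ | $e^t$ | yes | yes | no |
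| Logistic | $1/(\rho(1+\rho))$ | $e^t/(1+e^t)$ | yes | yes | no |
| Exponential | $\rho^{-3/2}$ | $e^{t/2}$ | yes | no | yes |

*Table 1: Behaviour under multiplication. Weights are given up to scale, and $H$ is defined in §2. The last property is defined for stable losses.*

Two special cases are classical. KLIEP inherits the additivity of the KL divergence, and the exponential risk factorises as in Chernoff (1952). Nachman & Thaler (2021) build optimal classifiers for many observations from optimal classifiers for one, and compare learned versions empirically. Tensorisation of $\Phi$-entropies (Chafaï, 2004) is a different question, as it compares a function with its conditional means. So is telescoping (Rhodes et al., 2020), which multiplies ratios at a single point. We know of no earlier characterisation of the losses whose estimates can be multiplied.

## 2. Background and notation

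### 2.1. Regret on the logarithmic scale

Let $P,Q$ be the two class-conditional distributions, with equal priors. Write $s=\log r$ and $\hat s=\log\hat r$, and call $z=\hat s-s$ the *error*. We assume that $s$ and $\hat s$ are bounded. Except in Corollary 3, no constant depends on the bound. Expectations are under $Q$ unless marked otherwise, so $\mathbb E e^s=1$.

By Menon & Ong (2016, Proposition 3 and Lemma 4), a strictly proper composite loss has regret
$$R=\tfrac12\,\mathbb E\int_r^{\hat r}(\rho-r)\,w_{\rm DR}(\rho)\,d\rho .$$
This does not depend on the link. Throughout, a *loss* has a positive, continuously differentiable weight $w_{\rm DR}$ on $(0,\infty)$. Its *profile* is $H(t)=e^{2t}w_{\rm DR}(e^t)$. Substituting $\rho=e^t$,
$$R=\tfrac12\,\mathbb E\, b(s,\hat s),\qquad b(s,\hat s)=\int_s^{\hat s}(1-e^{s-t})H(t)\,dt. \tag{1}$$
The function $b$ grows when either argument moves away from the other. Locally uniformly in $s$,
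$$b(s,s+z)=(\tfrac12+o(1))H(s)z^2\quad\text{as }z\to0. \tag{2}$$

As functions of $\hat s$, the partial losses have derivatives $H(\hat s)$ and $-e^{-\hat s}H(\hat s)$. The loss is thus *convex in $\hat s$* exactly when $H$ is nondecreasing and $e^{-t}H(t)$ is nonincreasing.

Exchanging $P$ and $Q$, and negating $s$ and $\hat s$, preserves regret if $H$ is replaced by its *mirror* $H^*(t)=e^tH(-t)$. A loss is *symmetric* if $H=H^*$, as for margin losses.

We write $f\asymp g$ if $f/g$ lies between two positive constants. The letters $C,K$ denote constants depending only on the losses involved, and may change between occurrences.

### 2.2. Factors and products

A *factor* is a triple $(P,Q,\hat r)$. The product of $n$ factors is $(\bigotimes P_i,\bigotimes Q_i,\prod\hat r_i)$. It has log-ratio $S=\sum s_i$ and estimate $\hat S=\sum\hat s_i$. We denote the individual regrets by $R_i$, and the regret of the product by $R_\otimes$.

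A factor is *centred* if adding a constant to $\hat s$ cannot reduce its regret. A risk minimiser over any log-ratio model with a free intercept is centred, however misspecified the model. Centred factors satisfy
$$\mathbb E\big[(1-e^{-z})H(\hat s)\big]=0. \tag{3}$$
Any factor can be centred by a shift of size at most $\sup|z|$, since beyond that range all errors have one sign.

In examples, a *coin* is an extra independent coordinate of the observation, with the same law under $P$ and $Q$.

## 3. Multiplying logistic estimates

Consider the logistic loss, with profile $H_{\log}(t)=e^t/(1+e^t)$. For each factor let
$$M=\tfrac12(P+Q),\quad m=\tanh(s/2),\quad \hat m=\tanh(\hat s/2),\quad \mu=\mathbb E_M\hat m,\quad v=\mathbb E_M\hat m^2 .$$
The true and estimated probabilities of the label $y\in\{\pm1\}$ are $(1+ym)/2$ and $(1+y\hat m)/2$. The regret is their KL divergence, averaged over $M$. Since $\mathbb E_Mm=0$, Pinsker's inequality gives
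$$\mu^2\le\mathbb E_M(\hat m-m)^2\le2R. \tag{4}$$
Equation 3 reads $\mu=0$.

A conditional model can be completed to a joint model using any marginal (Minka, 2005). We choose a completion that makes the observations conditionally independent.

**Lemma 1.** *For any functions $\omega_i$ bounded away from $0$ and $\infty$,*
$$R_\otimes\le\sum_i\big(R_i-\mathbb E_{M_i}\log\omega_i\big)+\log Z,\qquad Z=\frac12\sum_{y=\pm1}\prod_i\mathbb E_{M_i}[\omega_i(1+y\hat m_i)].$$

*Proof.* With respect to counting measure and $\bigotimes M_i$, the label and observations have joint density $\frac12\prod(1+ym_i)$. Compare this with the probability density $\frac1{2Z}\prod\omega_i(1+y\hat m_i)$. Their KL divergence is the stated right-hand side. The conditional odds of the label under the second density are $\prod\hat r_i$. By the chain rule, the divergence therefore equals $R_\otimes$ plus the divergence between the marginals of the observations, which is nonnegative. □

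**Proposition 2.** *For the logistic loss and any factors,*
$$\sqrt{R_\otimes}\le\sum_i\sqrt{R_i}\qquad\text{and}\qquad R_\otimes\le\sum_i\Big(R_i+\frac{\mu_i^2}{v_i}\Big), \tag{5}$$
*where $0/0=0$. In particular, centred factors satisfy $R_\otimes\le\sum R_i$.*

*Proof.* For $n=2$ and $\omega_i=1$ we have $Z=1+\mu_1\mu_2$. By Equation 4, $\log Z\le2\sqrt{R_1R_2}$. This gives the first inequality for two factors, and induction gives it for all $n$.

For the second, treat each factor separately. Let $\lambda$ maximise $\mathbb E_M\log(1+\lambda\hat m)$ over $[-1,1]$, and take $\omega=1/(1+\lambda\hat m)$. Optimality gives $(y-\lambda)\mathbb E_M[\omega\hat m]\le0$ for $y=\pm1$. Equivalently $\mathbb E_M[\omega(1+y\hat m)]\le1$, so $Z\le1$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$,
$$-\mathbb E_M\log\omega\le\lambda\mu-\lambda^2v/4\le\mu^2/v. \qquad\square$$

**Remark 1.** The constants are sharp. Take $P=Q$ and let $\epsilon\to0$. If $\hat s=\epsilon$, then $R_\otimes\sim n^2R$. If $\hat s=\pm\epsilon$ according to a fair coin, the factor is centred and $R_\otimes\sim nR$. Fitting an intercept thus saves a factor of $n$.

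**Remark 2.** The choice of $\omega$ is that of empirical likelihood (Owen, 1988), in the bounded form used by Honda & Takemura (2010).

The saving persists when the intercept is estimated.

**Corollary 3.** *Fix an estimate with $|\hat s|\le B$ and logistic regret $R$. Refit its intercept by minimising logistic loss on $N$ fresh points from each of $P$ and $Q$. For every $n$, the $n$-th power of the resulting factor has expected regret at most $n(R+C_B/N)$, where $C_B$ depends only on $B$.*

*Proof.* Let $c^*,\hat c\in[-B,B]$ be the population and empirical shifts. Regard $R,\mu,v$ as functions of the shift, and put $v^*=v(c^*)$. If $v^*=0$, then $\hat c=c^*$ almost surely, so assume otherwise.

On $[-2B,2B]$, the slope of $\tanh(\cdot/2)$ lies between $k=\frac12\operatorname{sech}^2B$ and $\frac12$. The empirical mean of $\hat m$ vanishes at $\hat c$. At $c^*$ it has mean zero and variance at most $v^*/(2N)$. Hence $(\hat c-c^*)^2$ has expectation at most $v^*/(2Nk^2)$. Moreover,
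$$R(\hat c)\le R(c^*)+\tfrac18(\hat c-c^*)^2,\qquad \mu(\hat c)^2\le\tfrac14(\hat c-c^*)^2,$$
and $v(\hat c)\ge k^2\operatorname{Var}_M\hat s\ge4k^2v^*$. Substitute these into the second inequality of Equation 5. □

## 4. A weight function view of multiplication

Call a loss **stable** if there are $C,\delta>0$ such that any two factors with $R_1+R_2\le\delta$ satisfy $R_\otimes\le C(R_1+R_2)$.

### 4.1. The logistic weight is the smallest possible

Suppose we may judge the product by a second loss, with profile $\tilde H$ and regret $\tilde R$.

**Lemma 4.** *If $\tilde R_\otimes\le C(R_1+R_2)$ for all pairs of centred factors with sufficiently small regrets, then*
$$\tilde H(t+u)\le2C\max(1,e^u)H(t)\quad\text{for all }t,u.$$

*Proof.* Put $q_u=\frac12\min(1,e^{-u})$. There is a two-point pair $(P,Q)$ with $s=u$ at a point of $Q$-mass $q_u$. Take this pair, with the exact estimate, as the second factor.

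For the first factor, take the corresponding pair for $t$. Add an error $\pm\epsilon$, chosen by a fair coin, at the point where $s=t$, and then centre. Centring cannot increase $R_1$, and the mean square of $\pm\epsilon+c$ is at least $\epsilon^2$. By Equation 2, as $\epsilon\to0$,
$$R_1\le(\tfrac14+o(1))\,q_tH(t)\epsilon^2,\qquad \tilde R_\otimes\ge(\tfrac14-o(1))\,q_tq_u\tilde H(t+u)\epsilon^2 .$$
Since $R_2=0$, the claim follows. □

**Corollary 5.** *Fix a loss. Some second loss satisfies $\tilde R_\otimes\le C(R_1+R_2)$, for some $C$ and all pairs with sufficiently small regrets, if and only if*
$$\inf_{\rho>0}\ \rho(1+\rho)\,w_{\rm DR}(\rho)>0.$$

*Proof.* The condition says that $H$ is at least a positive multiple of $H_{\log}\asymp\min(1,e^t)$. Necessity is Lemma 4 with $u=-t$. For sufficiency, judge the product by logistic loss and use Proposition 2. □

**Remark 3.** Menon & Ong note that LSIF and square loss have finite weight at zero. Corollary 5 excludes every such weight, including the increasing weights that Zellinger (2024) advocates for importance weighting.

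Concretely, estimating $r=\epsilon$ by $2\epsilon$ on half of the $Q$-mass costs these losses $O(\epsilon^2)$. Now multiply by an exact ratio that equals $1/\epsilon$ on $Q$-mass $\epsilon/2$. The product reports $2$ instead of $1$ on mass $\epsilon/4$. Its regret is at least of order $\epsilon$ under every loss.

### 4.2. The stable losses

Let $\Lambda(t)=1+b(0,t)$. This measures the cost of reporting log-ratio $t$ when the truth is $0$.

**Proposition 6.** *The following are equivalent.*

1. *The loss is stable.*
2. *For some $K$ and all real $t,u$,*
$$H(t+u)\le K\max(1,e^u)H(t), \tag{6}$$
$$\Lambda(t+u)\le K\Lambda(t)\Lambda(u). \tag{7}$$
3. *For some $C$, any number of factors satisfy*
$$R_\otimes\le C\sigma^2e^{C\sigma^2},\qquad\text{where }\sigma=\sum_i\sqrt{R_i}.$$

*Proof.* Clearly (3) implies (1). Assume (1), with $\delta\le1$. Lemma 4 gives Equation 6.

For Equation 7, take two factors with $P=Q$. Let $\hat s_1=t$ with probability $\delta/\Lambda(t)$, let $\hat s_2=u$ with probability $\delta/\Lambda(u)$, and let both vanish otherwise. Then $R_1+R_2\le\delta$, so
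$$\frac{\delta^2\,b(0,t+u)}{2\Lambda(t)\Lambda(u)}\le R_\otimes\le C\delta .$$
This gives Equation 7. Appendix A proves that (2) implies (3). □

**Remark 4.** A guarantee for two factors thus implies one for $n$ factors, with constants independent of $n$. The order $\sigma^2$ is optimal for every loss, by the first example of Remark 1.

**Remark 5.** Equation 6 says that $\rho^2w_{\rm DR}(\rho)$ is quasi-concave in the sense of interpolation theory (Bergh & Löfström, 1976). Equivalently, the weight is comparable to that of a loss convex in $\hat s$ (Appendix A). Among the weights $\rho^{-a}$, the stable ones are exactly those with $1\le a\le2$.

**Remark 6.** Convexity does not suffice. The profile $e^{t/2}/(9+t^2)$ gives a symmetric convex loss, but $\Lambda(2t)/\Lambda(t)^2\to\infty$. Submultiplicativity as in Equation 7 plays a similar role for moments of Lévy processes (Sato, 1999, §25).

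## 5. Losses whose regrets add

Call a loss **subadditive** if, for some $C$, any number of centred factors satisfy $R_\otimes\le C\sum R_i$. The regrets need not be small.

The logistic loss is subadditive by Proposition 2. So is KLIEP: centring means $\mathbb E\hat r=1$, and then $R=\frac12\mathbb E_P\log(r/\hat r)$ adds exactly. The same holds for its mirror. There is little room for other examples.

**Proposition 7.** *Every loss with $H\asymp H_{\log}$ is subadditive. Conversely, every subadditive loss satisfies at least one of:*

1. $H\asymp H_{\log}$;
2. *$H(t)\le H(0)e^t$ for all $t$;*
3. *$H(t)\le H(0)$ for all $t$.*

*Proof.* Let $H=gH_{\log}$ with $g\asymp1$. All regrets are comparable to logistic regrets, but the two notions of centring differ. Equation 3 now reads $\mathbb E_M[g(\hat s)(\hat m-m)]=0$, so
$$g(0)\mu=\mathbb E_M\big[(g(0)-g(\hat s))(\hat m-m)\big].$$
As $g$ is bounded and continuously differentiable, $|g(0)-g(\hat s)|\le C|\hat m|$. Cauchy–Schwarz and Equation 4 give $\mu^2\le CvR$. Subadditivity follows from Equation 5.

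Conversely, a subadditive loss satisfies Equation 6 by Lemma 4. Thus $H$ is at least a multiple of $\min(1,e^t)$. If $H$ and $H^*$ are both bounded, (1) follows. We show that unbounded $H$ implies (2). The mirror argument shows that unbounded $H^*$ implies (3).

If $H$ is unbounded, Equation 6 forces $H(t)\to\infty$, and hence $b(0,t)/t\to\infty$, as $t\to\infty$. Suppose also that $\kappa=e^{-t}H(t)/H(0)>1$ for some $t$. On two points, take
$$P=(1-p,\,p),\qquad Q=(1-p^2,\,p^2),\qquad \hat s=(c,\,t+c),$$
where $c$ is a centring shift.

At $c=0$, the second point contributes at most $p\int_t^{\log(1/p)}e^{-u}H(u)\,du=O(p\log(1/p))$ to the regret. The total regret therefore vanishes as $p\to0$. By considering the first point, the centring shift also tends to zero. Equation 3 becomes
$$(1-p)(1+p-e^{-c})H(c)=p\,(e^{-t-c}-p)H(t+c),$$
which gives $c\sim(\kappa-1)p$.

Fix $p$ so small that $d=\mathbb E\hat s=c+p^2t>0$. Jensen's inequality gives $\mathbb Es<0$. In the $n$-th power of this factor, $S\le0$ and $\hat S\ge nd/2$ with probability tending to one. Thus $R_\otimes\ge(\frac12-o(1))\,b(0,nd/2)$. This is superlinear in $n$, a contradiction. □

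**Corollary 8.** *A symmetric loss is subadditive if and only if $H\asymp H_{\log}$. Among losses that are convex in $\hat s$ and have real-analytic weight, the only further subadditive ones are the multiples of KLIEP and of its mirror.*

*Proof.* Cases (2) and (3) force $H'(0)/H(0)$ to equal $1$ and $0$ respectively, while symmetry forces $1/2$. Under convexity, (2) makes $e^{-t}H(t)$ constant for $t\le0$, and (3) makes $H$ constant for $t\ge0$. Analyticity extends either identity to the whole line. □

## 6. Losses whose regrets do not accumulate

Further observations add error, but they also make the classes easier to separate. Measure the latter effect by the squared Hellinger distance
$$\gamma=1-\mathbb Ee^{s/2}=\tfrac12\mathbb E(1-e^{s/2})^2 .$$
Call a stable loss **horizon-free** if there are $C,\delta>0$ with the following property. For every centred factor with $\gamma>0$ and $R\le\delta\gamma$, *every* power of that factor has regret at most $CR/\gamma$.

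The exponential loss gives an example. A centred factor has risk $A=\mathbb E_Q\hat r^{1/2}=\mathbb E_P\hat r^{-1/2}$, and Bayes risk $1-\gamma$. If $R<\gamma$, then
$$R_\otimes=A^n-(1-\gamma)^n\le nA^{n-1}R\le R/(\gamma-R).$$
This computation relies on exact factorisation. The property itself needs only a strict form of Equation 6.

**Proposition 9.** *For a stable loss, the following are equivalent.*

1. *The loss is horizon-free.*
2. *For some $K$, some $\tau\in(0,\frac12]$, and all real $t,u$,*
$$H(t+u)\le K\max\big(e^{\tau u},e^{(1-\tau)u}\big)H(t). \tag{8}$$
3. *For some $C$, any number of centred factors satisfy*
$$R_\otimes\le C\Delta\,e^{C\Delta-\Gamma/C},\qquad\text{where }\Delta=\sum_iR_i,\quad\Gamma=\sum_i\gamma_i.$$

*Proof.* If (3) holds and $R\le\gamma/(2C^2)$, the $n$-th power has regret at most $CnRe^{-n\gamma/(2C)}\le2C^2R/\gamma$. So (3) implies (1). Appendix B proves that (2) implies (3).

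Assume (1). Fix the two-point pair with $s=\pm1$, for which $\gamma$ is a positive constant. Put $L(t)=1+\int_0^tH$. On $[0,\infty)$ we have $L\asymp\Lambda$, and Equation 6 gives $H\le CL$ and $L(t)\to\infty$.

*Rare large errors.* With probability $q$, according to a coin, replace the exact estimate by a value $J\ge3n+1$. Then centre. The regret is at most $CqL(J)$, so the shift has size at most $1$ when $q$ is small.

With probability $nq(1-q)^{n-1}$, exactly one replacement occurs in the $n$-th power. In that case $S\le n$ and $\hat S\ge J-2n$, so
$$b(S,\hat S)\ge\tfrac12\big(L(J-2n)-L(n+1)\big).$$
Applying (1) and letting $q\to0$,
$$n\big(L(J-2n)-L(n+1)\big)\le CL(J),$$
with $C$ independent of $n$ and $J$.

Fix $n\ge4C$. For all large $J$ we get $L(J-2n)\le L(J)/2$, and hence $L(J)\le2\int_{J-2n}^JH\le CH(J)$. Therefore $H\asymp L\asymp\Lambda$ on $[0,\infty)$. Iterating the doubling of $L$ gives, for some $\tau>0$,
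$$H(t+u)\ge C^{-1}e^{\tau u}H(t)\qquad(t,u\ge0). \tag{9}$$
Equation 7 also gives $H(t+u)\le K'H(t)H(u)$ for $t,u\ge0$ and some $K'$.

*Frequent small errors.* Instead add an error $\pm\epsilon$ by a fair coin, and centre. Then $R\le C\epsilon^2$, while $R_\otimes\ge(\frac14-o(1))\,n\epsilon^2\,\mathbb EH(S)$ as $\epsilon\to0$. Thus
$$\mathbb E_{P^n}\big[e^{-S}H(S)\big]=\mathbb EH(S)\le C/n .$$
Since $P^n(S\ge1)\to1$, some $u_0\ge1$ has $K'H(u_0)\le e^{u_0}/2$. So $H(t+u_0)\le e^{u_0}H(t)/2$ for all $t\ge0$. Iterating, and decreasing $\tau$ if needed,
$$H(t+u)\le Ce^{(1-\tau)u}H(t)\qquad(t,u\ge0). \tag{10}$$

The same argument for $H^*$ gives Equations 9 and 10 on intervals $[t,t+u]$ in the negative half-line. Splitting an interval at zero extends them to all $t$, which is Equation 8. □

**Corollary 10.** *No loss is both subadditive and horizon-free.*

*Proof.* Equation 8 makes both $H$ and $H^*$ unbounded. Each case of Proposition 7 bounds at least one of them. □

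**Remark 7.** The two properties suit different situations. Subadditivity protects against poor estimates. Proposition 9 rewards good ones: under Equation 8, $\gamma$ is comparable to the regret of the trivial estimate $\hat r=1$ (see Equation 13). A centred estimate that attains all but a small fraction $\epsilon$ of the possible risk reduction therefore has regret $O(\epsilon)$ at every sample size.

**Remark 8.** Such an estimate also gives a test within $O(\sqrt\epsilon)$ of the Bayes error at every sample size. Indeed, when $\hat S$ has the wrong sign, $b(S,\hat S)\ge b(S,0)\ge C^{-1}(1-e^S)^2/(1+e^S)$. Cauchy–Schwarz then bounds the excess error by $C\sqrt{R_\otimes}$.

## 7. Conclusion

All proper losses estimate density ratios, but their weights determine whether the estimates can be multiplied. The logistic weight is the smallest that gives a linear guarantee, and is essentially the only symmetric one whose regrets add. Profiles of intermediate exponential growth instead give guarantees that are uniform in the sample size.

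The characterisations of stable and horizon-free losses are complete. That of subadditive losses leaves open some asymmetric weights in cases (2) and (3) of Proposition 7, namely those that are non-convex or non-analytic. Further work could settle these, and could treat products of conditional ratios for dependent observations.

## A. Sufficiency in Proposition 6

**Reductions.** By Equation 6, replacing $H(t)$ with $\sup_uH(u)\min(1,e^{t-u})$ changes it by a bounded factor. We may therefore assume that $H$ is nondecreasing, $e^{-t}H(t)$ is nonincreasing, and $H(0)=1$. Continuous differentiability is not needed below.

Monotonicity of $b$ gives
$$b(S,\hat S)\le b\Big(S,\sum\max(s_i,\hat s_i)\Big)+b\Big(S,\sum\min(s_i,\hat s_i)\Big).$$
Neither modification increases $R_i$, and the hypotheses are invariant under mirroring. We may thus assume $\hat s_i\ge s_i$.

**A simpler divergence.** Let $a(z)=\min(1,z)$, and put $\beta(x,y)=a(y-x)\int_x^yH$ for $x\le y$. It has five properties.

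- **(a)** $b\le\beta\le e\,b$. The second inequality follows from Chebyshev's integral inequality and $z^{-1}\int_0^z(1-e^{-t})dt\ge a(z)/e$.
- **(b)** $a(y-x)^2H(y)\le e\,\beta(x,y)$, since $H\ge H(y)/e$ on $[y-1,y]$.
- **(c)** $\beta(x+u,y+u)\le(1+e^u)\beta(x,y)$, by the two monotonicity assumptions.
- **(d)** $z\mapsto\sqrt{\beta(y-z,y)}$ is subadditive, since its quotient by $z$ is nonincreasing.
- **(e)** $\beta(x,y')\le C(\beta(x,y)+\beta(y,y'))$ for $x\le y\le y'$.

To check (e), let $a_1,a_2$ be the truncated lengths of the two intervals, and $A_1,A_2$ the integrals of $H$ over them. Then $\beta(x,y')\le(a_1+a_2)(A_1+A_2)$. The case $a_1=a_2$ is immediate. If $a_1<a_2$, then $A_1\le a_1H(y)\le A_2$. If $a_2<a_1$, then $A_2\le ea_2H(y)\le e^2A_1$. Either case gives the claim.

Let $x_i$ be the point of $[s_i,\hat s_i]$ nearest to zero, and let $X=\sum x_i$. Both $\mathbb E\beta(s_i,x_i)$ and $\mathbb E\beta(x_i,\hat s_i)$ are at most $CR_i$. By (a) and (e), it suffices to bound $\mathbb E\beta(S,X)$ and $\mathbb E\beta(X,\hat S)$.

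**Errors below zero.** If $x_i>s_i$, then $x_i\le0$, so $H(x_i)\ge e^{x_i}\ge e^{2x_i}$. By (b),
$$e^{x_i}-e^{s_i}\le a(x_i-s_i)e^{x_i}\le\sqrt{e\,\beta(s_i,x_i)}.$$
Thus $\mathbb Ee^{x_i}\le1+C\sqrt{R_i}$. For every index set $I$, independence gives
$$\mathbb E\exp\sum_{i\in I}x_i\le e^{C\sigma}. \tag{11}$$
Write $X_{-i}=X-x_i$. Using (d) and Minkowski's inequality, then (c) and Equation 11,
$$\sqrt{\mathbb E\beta(S,X)}\le\sum_i\sqrt{\mathbb E\beta(X_{-i}+s_i,X_{-i}+x_i)}\le C\sigma e^{C\sigma}.$$

**A moment bound.** Let $L(t)=1+\int_0^{\max(t,0)}H$. Since $H'\le H$ almost everywhere, $H\le L$. Hence $\log L$ is 1-Lipschitz and $L(t)\le1+e^t$. Equation 7 and monotonicity give $L(t+u)\le KL(t)L(u)$ for all real $t,u$.

Put $d_i=\hat s_i-x_i$ and $a_i=a(d_i)$. If $d_i>0$, then $x_i\ge0$. For $0\le t\le x$ we have $H(t)\le\sqrt{H(x)e^t}$, so $L(x)\le2\sqrt{H(x)e^x}$. By (b) and Cauchy–Schwarz,
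$$\theta_i:=\mathbb E[a_iL(\hat s_i)]=\mathbb E[a_iL(x_i)]+\mathbb E\beta(x_i,\hat s_i)\le C(\sqrt{R_i}+R_i).$$
For every $t$, the Lipschitz property and submultiplicativity give
$$L(t+\hat s_i)\le L(t+x_i)+a_iL(t+\hat s_i)\le L(t+x_i)+Ka_iL(\hat s_i)L(t).$$
Applying this to each index of $I$ in turn,
$$L\Big(\sum_{i\in I}\hat s_i\Big)\le\sum_{I'\subseteq I}L\Big(\sum_{i\in I\setminus I'}x_i\Big)\prod_{i\in I'}Ka_iL(\hat s_i).$$
Independence and Equation 11 now yield
$$\mathbb EL\Big(\sum_{i\in I}\hat s_i\Big)\le(1+e^{C\sigma})\prod_i(1+K\theta_i)\le Ce^{C\sigma^2}. \tag{12}$$

**Errors above zero.** Let $d_k$ be the largest of the $d_i$, and let $d'$ be the sum of the others. By (e),
$$\beta(X,\hat S)\le C\sum_i\beta(X,X+d_i)+C\beta(\hat S-d',\hat S).$$
By (c) and Equation 11, the sum has expectation at most $Ce^{C\sigma}\sum R_i$.

For the last term, split the integral at zero and use $H\le1$ on the negative side:
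$$\beta(\hat S-d',\hat S)\le a(d')\,d'+a(d')^2L(\hat S).$$
The function $\sqrt{a(d)d}$ is subadditive, and $a_id_i\le\beta(x_i,\hat s_i)$. Minkowski's inequality gives $\mathbb E[a(d')d']\le C\sigma^2$.

Since $a_i\le a_k$ for all $i$, we also have $a(d')^2\le(\sum_{i\ne k}a_i)^2\le\sum_{i\ne j}a_ia_j$. Submultiplicativity, independence and Equation 12 give
$$\mathbb E\big[a(d')^2L(\hat S)\big]\le Ce^{C\sigma^2}\sum_{i\ne j}\theta_i\theta_j\le C(\sigma+\sigma^2)^2e^{C\sigma^2}.$$
Every contribution is at most $C\sigma^2e^{C\sigma^2}$, after enlarging $C$. □

## B. Sufficiency in Proposition 9

Assume Equations 7 and 8, and write $a=\min(1,|z|)$. Then
$$b(s,\hat s)\asymp a^2(1+e^{-z})H(\hat s),\qquad a^2H(s)\le C\,b(s,\hat s). \tag{13}$$
For the lower bounds on $b$, note that $H$ varies by a bounded factor on unit intervals. Restrict the integral in Equation 1 to points within $a/2$ of $\hat s$, or to points at distance between $a/2$ and $a$ from $s$. For the upper bound with $z>0$, Equation 8 gives $b\le a\int_s^{\hat s}H\le Ka\min(z,1/\tau)H(\hat s)$. Mirroring covers $z<0$.

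In particular $H\asymp\Lambda$ on $[0,\infty)$, so $H(t+u)\le CH(t)H(u)$ there.

The hypotheses are invariant under mirroring, so we need only treat the event $\hat S>S$. By Equation 13, it suffices to bound
$$\mathbb E\big[\min(1,(\hat S-S)^2)\,H(\hat S)\big]. \tag{14}$$

**One factor.** Let $\lambda\in\{\tau,1-\tau\}$. For a constant $T\ge1$ to be chosen, partition the observations into
$$\mathsf B=\{|s|\le T,\ |z|\le1\},\qquad \mathsf J=\{z>1,\ \hat s\ge0\},\qquad \mathsf F=(\mathsf B\cup\mathsf J)^c.$$
From the definition of $\gamma$,
$$\mathbb E[1+e^s;\,|s|>T]\le C\gamma,\qquad \mathbb E[s^2;\mathsf B]\le C_T\gamma,$$
where $C$ does not depend on $T$. Equation 13 gives $\mathbb E[z^2;\mathsf B]\le C_TR$. The function $u\mapsto\mathbb Ee^{us}$ is convex, with values $1,\,1-\gamma,\,1$ at $0,\frac12,1$. Hence $\mathbb Ee^{\lambda s}\le1-2\tau\gamma$.

We first use centring. On $\mathsf B$,
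$$\big|H(0)ze^{\lambda\hat s}-(1-e^{-z})H(\hat s)\big|\le C_T|z|(|z|+|s|).$$
Where $|z|>1$, Equation 13 gives $|1-e^{-z}|H(\hat s)\le Cb$. Where $|z|\le1$ and $|s|>T$, this quantity is at most $C|z|H(s)$. Its expectation there is at most $C\sqrt{R\gamma}$, by Cauchy–Schwarz and $H(s)\le C(1+e^s)$. Equation 3 therefore implies
$$\big|\mathbb E[ze^{\lambda\hat s};\mathsf B]\big|\le C_T(R+\sqrt{R\gamma}). \tag{15}$$
Since $e^{\lambda\hat s}\le e^{\lambda s}+\lambda ze^{\lambda\hat s}$, we obtain
$$\mathbb E[e^{\lambda\hat s};\mathsf B]\le1-2\tau\gamma+C_T(R+\sqrt{R\gamma}).$$

On $\mathsf F$ there are three cases.

- If $s>T$, then $z\le1$, so $e^{\lambda\hat s}\le e^{1-\tau T}e^s$.
- If $s<-T$ and $\hat s\le1-T$, then $e^{\lambda\hat s}\le e^{1-\tau T}$.
- Otherwise $|z|>1$, $\hat s\le T$, and one of $s,\hat s$ lies in $[-T,T]$. Equation 13 gives $e^{\lambda\hat s}\le C_Tb$.

Thus $\mathbb E[e^{\lambda\hat s};\mathsf F]\le Ce^{-\tau T}\gamma+C_TR$. Fix $T$ so that $2Ce^{-\tau T}\le\tau/2$. Bounding $C_T\sqrt{R\gamma}$ by $\tau\gamma/2$ plus a multiple of $R$,
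$$\mathbb E\big[e^{\lambda\hat s}(1_{\mathsf B}+2\cdot1_{\mathsf F})\big]\le e^{CR-\tau\gamma}. \tag{16}$$

**The product.** Let $W=e^{C\Delta-\tau\Gamma}$, with $C$ as in Equation 16. Since $\gamma_i\le1$, a product of these bounds that omits $k$ factors is at most $e^kW$.

Suppose first that the set $I$ of observations in $\mathsf J$ is nonempty. Submultiplicativity and Equation 8 give
$$H(\hat S)\le\prod_{i\in I}CH(\hat s_i)\cdot\sum_\lambda\prod_{j\notin I}e^{\lambda\hat s_j}.$$
By Equation 13, $\mathbb E[H(\hat s_i);\mathsf J]\le CR_i$. Summing over nonempty $I$, the contribution to Equation 14 is at most
$$2W\Big(\prod_i(1+CR_i)-1\Big)\le C\Delta e^{C\Delta}W.$$

Now suppose that no observation is in $\mathsf J$. Let $U$ be the sum of the errors of the observations in $\mathsf B$, and let $F$ index those in $\mathsf F$. Then
$$\min(1,(\hat S-S)^2)\le2U^2+2|F|\sum_{i\in F}a_i^2\le2U^2+2^{|F|}\sum_{i\in F}a_i^2 .$$

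For the $i$-th term of the last sum, use $H(\hat S)\le KH(\hat s_i)\sum_\lambda\prod_{j\ne i}e^{\lambda\hat s_j}$. Equation 16 absorbs the powers of two, and $\mathbb E[a_i^2H(\hat s_i)]\le CR_i$. These terms contribute at most $C\Delta W$.

For the term $U^2$, use $H(\hat S)\le C\sum_\lambda e^{\lambda\hat S}$ and expand the square. The diagonal terms contribute at most $C\Delta W$. By independence and Equation 15, the others contribute at most
$$CW\Big(\sum_i\big(R_i+\sqrt{R_i\gamma_i}\big)\Big)^2\le CW(\Delta^2+\Delta\Gamma).$$

Adding the contributions bounds Equation 14 by $C\Delta\exp(C\Delta-\tau\Gamma/2)$, as required. □
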